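# Coefficient-Free Error Estimates for Interior Penalty Methods on Nonconvex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** For a convex program with $m$ constraints, a solution of the log-barrier subproblem with parameter $\sigma$ is within $m\sigma$ of the optimal value, whatever the data. We prove a counterpart for all polynomial programs of degree $d$ in $n$ variables. The optimal value is replaced by the nearest of at most $\kappa=\binom{n+m}{n}d^n$ generalized critical values, which may be complex or unattained, and $m\sigma$ is replaced by $16\kappa m\sigma$. The estimate holds for every $\sigma$, needs no constraint qualification or growth condition, and extends to arbitrary primal-dual pairs. For fixed $m\ge n$, its order $d^n$ is sharp. For nonconvex quadratic programs with a constraint matrix of rank $n$, the factor $16\kappa$ drops to $1+m/\sqrt2$. As an application, a method of centers finds an $\varepsilon$-KKT point of a quadratic program over a polytope in a number of iterations that is logarithmic in $1/\varepsilon$ and linear in the (possibly exponential) number of critical values.

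## 1 Introduction and Preliminaries

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid G(x)\le0\},\tag{1}$$

where $f,G_1,\dots,G_m$ are real polynomials of degree at most $d$, and $m,d\ge1$. We assume that $D^0=\{x\mid G(x)<0\}$ is nonempty. Interior penalty methods [7] solve, for decreasing $\sigma>0$, the subproblems

$$\text{minimize } \varphi_\sigma(x)=f(x)+\sigma B(x)\quad\text{subject to } x\in D^0.\tag{2}$$

Unless stated otherwise, $B(x)=-\sum_i\ln(-G_i(x))$ is the logarithmic barrier. The inverse barrier is $B(x)=\sum_i1/|G_i(x)|$.

Let $L(x,\mu)=f(x)+\langle\mu,G(x)\rangle$. If $x_\sigma$ is a stationary point of (2) and $(\mu_\sigma)_i=-\sigma/G_i(x_\sigma)$, then

$$\frac{\partial L}{\partial x}(x_\sigma,\mu_\sigma)=0,\qquad (\mu_\sigma)_iG_i(x_\sigma)=-\sigma,\quad i=1,\dots,m.\tag{3}$$

When $f$ and all $G_i$ are convex, weak duality turns (3) into

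$$f(x_\sigma)\le\inf_{x\in D}f(x)+m\sigma.\tag{4}$$

This estimate holds for every $\sigma$, and its constant is known in advance. These two features make it the basis of stopping tests and complexity bounds in convex optimization.

Both features are lost in the known nonconvex estimates. Wright and Orban [22] work under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a second-order condition imposed on all multipliers. Izmailov and Solodov [11], whose note is our starting point, assume MFCQ and quadratic growth at the limit $\bar x$ of $x_\sigma$. They obtain $f(x_\sigma)-f(\bar x)=O(\sigma|\ln\sigma|)$, remove the logarithm under linear growth or convex constraints, and ask whether it is needed in general. For polynomial data, Basu and Mohammad-Nezhad [2] obtain Hölder rates for bounded central paths. All these estimates are asymptotic, with constants depending on the problem.

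We ask how much of (4) itself survives without convexity. A nonconvex subproblem has stationary points unrelated to the global solution, so the optimal value must be replaced by a set of values. Define the computable residual

$$r(x,\mu)=\sum_{i=1}^m|\mu_iG_i(x)|+\sum_{j=1}^n\Big|x_j\frac{\partial L}{\partial x_j}(x,\mu)\Big|,$$

and the set of *generalized critical values*

$$V=\{v\in\mathbb C\mid \exists\,\{(x^k,\mu^k)\}\subset\mathbb C^n\times\mathbb C^m:\ f(x^k)\to v,\ r(x^k,\mu^k)\to0\}.$$

By (3), $r(x_\sigma,\mu_\sigma)=m\sigma$. The set $V$ contains the values of $f$ at all complex solutions of the Karush–Kuhn–Tucker (KKT) equations, with inequalities ignored and with any subset of the variables fixed at zero. It may also contain values reached only along unbounded sequences. The origin can be placed anywhere, and $V$ depends on this choice.

Put

$$\kappa=\binom{n+m}{n}d^n.$$

Our main result, Theorem 2, says that $V$ has at most $\kappa$ elements and that

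$$\operatorname{dist}(f(x),V)\le16\kappa\,r(x,\mu)\qquad\forall\,(x,\mu)\in\mathbb R^n\times\mathbb R^m.\tag{5}$$

The constant does not involve the coefficients of $f$ and $G$, and no regularity or boundedness is assumed. Examples show that the order $d^n$ is sharp for fixed $m\ge n$, and that the nonreal elements of $V$ cannot be omitted.

Estimate (5) has several relatives. Yomdin's quantitative Sard theorem [24] covers the near-critical values of a polynomial on a ball by a few short intervals, uniformly in the coefficients. The intervals need not contain critical values. Asymptotic critical values are shown to be finite in number in [13] and are counted in [12]. An inequality $|f(x)-v|\le C\|x\|\|f'(x)\|$ near such a value, with $C$ depending on $f$, appears in [4]. Łojasiewicz-type bounds on the distance to the critical values are used in [3]. These inequalities are informative when a gradient or subgradient is small, whereas $f'(x_\sigma)$ is usually not small and $\mu_\sigma$ may be unbounded. The products $\mu_iG_i(x)$ in $r$ are those of the complementary approximate KKT condition [1].

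The closest model for (5) is univariate. For a complex polynomial $f$ of one variable, Koebe's theorem shows that $f(z)$ lies within $4|zf'(z)|$ of $f(0)$ or of a critical value. This is the argument behind Smale's mean value inequality [20]. In several variables we work on a complex central curve (compare [5]). There $f$ has no univalent inverse, and Lemma 1 below takes the place of Koebe's theorem.

Section 2 treats two classes of problems where the constant is small: convex problems with a nonconvex description, and nonconvex quadratic programs. Section 3 proves (5) and applies it to both barriers. Section 4 derives iteration bounds for linear constraints.

## 2 Error Estimates for Convex Feasible Sets and Quadratic Programs

Suppose first that $D$ is a convex set, while the functions $G_i$ need not be convex. Convergence of the log-barrier method in this setting was studied by Lasserre [14]. For global solutions of (2), estimate (4) loses only a factor $2d$. The proof uses a known localization property of weighted polynomials [16], which we verify directly.

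**Proposition 1.** *Let $f$ be a convex function and $D$ a convex set. If $x_\sigma$ is a global solution of (2), then*
$$f(x_\sigma)\le\inf_{x\in D}f(x)+2md\,\sigma.$$

*Proof.* Put $k=md$, and suppose that $a=(f(x_\sigma)-f(y))/\sigma>2k$ for some $y\in D$. For $z\in[0,a]$, the point $x(z)=y+(z/a)(x_\sigma-y)$ lies in $D$ and satisfies $f(x(z))\le f(x_\sigma)-\sigma(a-z)$. The polynomial $P(z)=\prod_i(-G_i(x(z)))$ has degree at most $k$, and $P(a)>0$. Optimality of $x_\sigma$ gives

$$0\le P(z)e^{-z}\le P(a)e^{-a}\qquad\forall z\in[0,a].$$

Substitute $z=k(1+(\zeta+\zeta^{-1})/2)$ and set $F(\zeta)=P(z)\zeta^{-k}e^{-k(1+1/\zeta)}$. This function is holomorphic for $|\zeta|\ge1$, including at infinity. On the unit circle, $z\in[0,2k]$ and $|F|=P(z)e^{-z}$. Hence $|F|\le P(a)e^{-a}$ for all $|\zeta|\ge1$. At the real $\zeta>1$ corresponding to $z=a$, however,

$$F(\zeta)=P(a)e^{-a}\exp\big(k((\zeta-\zeta^{-1})/2-\ln\zeta)\big)>P(a)e^{-a},$$

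a contradiction. $\square$

*Example 1.* Let $n=1$, $f(x)=x$, and $G_i(x)=-x^d$ for all $i$, with $d$ odd. Then $x_\sigma=md\sigma$, so Proposition 1 is sharp up to the factor 2. If $D=[0,\infty)$ is instead described by the single smooth function $G(x)=-\operatorname{sign}(x)e^{-1/|x|}$, then $x_\sigma=\sigma^{1/2}$. Thus smoothness alone gives no estimate linear in $\sigma$.

Now let $f$ be quadratic with an arbitrary symmetric Hessian $Q$, and let $G(x)=Ax-c$. Denote the rows of $A$ by $A_i$. For $I\subset\{1,\dots,m\}$, consider the square linear system

$$\frac{\partial L}{\partial x}(x,\mu)=0,\qquad G_i(x)=0\ \ (i\in I),\qquad\mu_i=0\ \ (i\notin I).\tag{6}$$

If it is nonsingular, we call its solution $(\hat x,\hat\mu)$ a *basic pair* and $f(\hat x)$ a *basic value*. Basic values are real and belong to $V$. A basic pair need not satisfy $\hat x\in D$ or $\hat\mu\ge0$.

**Theorem 1.** *Let $f$ be quadratic and $G(x)=Ax-c$, with $\operatorname{rank}A=n$. Let $x\in D^0$, $\mu>0$ and $\frac{\partial L}{\partial x}(x,\mu)=0$. Then there is a basic pair such that*
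$$|f(x)-f(\hat x)|\le(1+m/\sqrt2)\,r(x,\mu).\tag{7}$$
*If $(x,\mu)=(x_\sigma,\mu_\sigma)$ for a stationary point $x_\sigma$ of (2), the same pair satisfies*
$$|G_i(\hat x)-G_i(x)|\le\sqrt2\,m\,|G_i(x)|,\qquad|\hat\mu_i-\mu_i|\le\sqrt2\,m\,\mu_i,\qquad i=1,\dots,m.\tag{8}$$

*Proof.* Put $s=-G(x)$. The space $T=\{(h,\eta)\mid Qh+A^T\eta=0\}$ has dimension $m$. Define on $T$ the linear forms

$$p_i=-(\mu_i/s_i)^{1/2}A_ih,\qquad q_i=(s_i/\mu_i)^{1/2}\eta_i.$$

For any two elements of $T$,

$$\langle p,\tilde q\rangle=\langle Qh,\tilde h\rangle=\langle\tilde p,q\rangle.\tag{9}$$

Given $I$, set $(\alpha_i,\beta_i)=(p_i,q_i)$ for $i\in I$, and $(\alpha_i,\beta_i)=(q_i,-p_i)$ otherwise. System (6) is nonsingular exactly when $\alpha:T\to\mathbb R^m$ is invertible. This is so, for instance, when $I$ indexes $n$ independent rows of $A$.

Following the maximal-volume argument of Mehrmann and Poloni [15], choose $I$ to maximize $|\det\alpha|$ in a fixed basis of $T$. Then $\beta=S\alpha$ for a matrix $S$, which is symmetric by (9). Replacing $I$ by its symmetric difference with a set $J$ multiplies $|\det\alpha|$ by $|\det S_{JJ}|$. Therefore $|S_{ii}|\le1$ and $|S_{ii}S_{jj}-S_{ij}^2|\le1$, so all entries of $S$ are at most $\sqrt2$ in absolute value.

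Let $(\hat x,\hat\mu)$ solve (6) for this $I$, and take $(h,\eta)=(\hat x-x,\hat\mu-\mu)\in T$. Then $\alpha_i=-(\mu_is_i)^{1/2}$ for all $i$, so $\|\alpha\|^2=r(x,\mu)$. Moreover,

$$f(\hat x)-f(x)=-\langle\mu,Ah\rangle+\tfrac12\langle Qh,h\rangle=-\langle\alpha,p\rangle+\tfrac12\langle p,q\rangle=\tfrac12\langle S\alpha,\alpha\rangle-\sum_{i\in I}\alpha_i^2.$$

Since $\|S\|\le\sqrt2\,m$, we obtain (7). If $\mu_is_i=\sigma$ for all $i$, then every $|p_i|$ and $|q_i|$ is at most $\sqrt2\,m\,\sigma^{1/2}$, which is (8). $\square$

For quadratic programs we thus locate a critical point as well as its value: (8) is a computable region around $x_\sigma$ containing $\hat x$.

## 3 Error Estimates for General Polynomial Programs

We begin with the analytic tool. The degree of a meromorphic function on a compact Riemann surface is its number of poles, counted with multiplicity. The bound below depends neither on the genus nor on the degree or branching of $t$. The proof opens with the maximization device familiar from Bloch's theorem.

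**Lemma 1.** *Let $X$ be a compact connected Riemann surface. Let $t,g_1,\dots,g_N$ be meromorphic on $X$, with $t$ nonconstant and no $g_k$ identically zero. For $a\in\mathbb R^N$, put*
$$\omega=\sum_{k=1}^Na_k\frac{dg_k}{g_k\,dt},\qquad K=\sum_{k=1}^N|a_k|\deg g_k.$$
*If $t(p)$ is finite and the meromorphic function $\omega$ has no pole in $\{|t-t(p)|<R\}$, then $R\,|\omega(p)|\le16K$.*

*Proof.* We may assume that $\omega(p)\ne0$. Decreasing $R$ by an arbitrarily small amount, we may also assume that $\omega$ has no pole in the compact set $\{|t-t(p)|\le R\}$. Let $q$ maximize $(R-|t-t(p)|)|\omega|$ on this set, and put

$$\alpha=|\omega(q)|,\qquad\ell=\tfrac12(R-|t(q)-t(p)|),\qquad X'=\{|t-t(q)|<\ell\}.$$

Then $R|\omega(p)|\le2\alpha\ell$, and $|\omega|\le2\alpha$ on $X'$. It suffices to prove that $\alpha\ell\le8K$.

The function $u=\sum_ka_k\ln|g_k|$ is harmonic outside a finite set. In a local coordinate $\zeta$ centered at a point of that set, $u$ equals $c\ln|\zeta|$ plus a harmonic function, where $c$ is the residue of $\omega\,dt$. The sum of $|c|$ over the points with $c<0$ is at most $K$. On $X'$ all residues vanish, so $u$ extends harmonically there. Subtract a constant so that $u(q)=0$.

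Let $\theta(y)=\exp(-y^2/(2\alpha^2\ell^2))$ and $\Theta(y)=\int_{-\infty}^y\theta$, so that $\Theta(+\infty)=\sqrt{2\pi}\,\alpha\ell$. Apply Stokes' theorem to $\Theta(u)\,{*du}$ on $X$ with small discs around the singular points removed. As the discs shrink, a point with $c>0$ contributes $0$, and a point with $c<0$ contributes $2\pi|c|\,\Theta(+\infty)$. Hence

$$\int_X\theta(u)\,du\wedge{*du}\le2\pi K\sqrt{2\pi}\,\alpha\ell.\tag{10}$$

Away from its branch points, $t$ is a local coordinate on $X'$, and $|\nabla u|=|\omega|$ in this coordinate. Consider

$$H=|\omega|^2\,\theta(u)\exp(|t-t(q)|^2/\ell^2).$$

Where $\omega\ne0$,

$$\Delta\ln H=-\frac{|\omega|^2}{\alpha^2\ell^2}+\frac4{\ell^2}\ge0,$$

so $H$ is subharmonic. Let $\tilde H(z)$ be the sum of $H$ over $t^{-1}(z)$, with multiplicities. This function is continuous on the disc $|z-t(q)|<\ell$ and subharmonic outside a finite set. It is therefore subharmonic on the whole disc. Also $\tilde H(t(q))\ge H(q)=\alpha^2$. The submean inequality on concentric circles gives

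$$\pi\ell^2(1-e^{-1})\alpha^2\le\iint_{|z-t(q)|<\ell}\tilde H(z)\,e^{-|z-t(q)|^2/\ell^2}=\int_{X'}\theta(u)\,du\wedge{*du},$$

where the middle integral is with respect to area. By (10), $\alpha\ell\le2\sqrt{2\pi}\,K/(1-e^{-1})\le8K$. $\square$

We return to problem (1). Put $N=n+m$ and $p=(x,\mu)$, and define

$$g_i=G_i(x),\quad w_i=\mu_iG_i(x)\quad(i\le m),\qquad g_{m+j}=x_j,\quad w_{m+j}=-x_j\frac{\partial L}{\partial x_j}\quad(j\le n).$$

All of these, and $f$, are regarded as functions of $p$. Then $r=\|w\|_1$, no $g_k$ is identically zero, and

$$df+\sum_{k=1}^Nw_k\frac{dg_k}{g_k}=0.\tag{11}$$

Call a polynomial *admissible* if its degree is at most $d$ in $x$ and at most 1 in $\mu$. Admissible polynomials form a linear space containing $f$, all $g_k$ and $w_k$, and all affine functions. We use the bihomogeneous Bézout theorem [18] in the following form: *$N$ admissible equations have at most $\kappa$ isolated solutions in $\mathbb C^N$.* Related counts for KKT systems can be found in [19].

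**Lemma 2.** *Let $p\in\mathbb R^N$, with $a=w(p)\ne0$ and $g_k(p)\ne0$ for all $k$. Let $N-1$ real admissible polynomials vanish at $p$ and have independent gradients there. Suppose that $w=\lambda a$, for a scalar function $\lambda$, on the arc formed by their common real zeros near $p$.*

(i) *If $\lambda$ is constant on the arc, then so is $f$.*

(ii) *Otherwise, $|f(p)-v|\le16\kappa\,r(p)$ for some $v\in V$.*

*Proof.* The complex zero set of the given polynomials has a unique irreducible component $\Gamma$ through $p$. It is a curve, smooth at $p$, and the arc is Zariski dense in it. Thus $w=\lambda a$ on all of $\Gamma$, where $\lambda$ is the polynomial $\sum_ka_kw_k/\|a\|^2$. Let $X$ be the normalization of the projective closure of $\Gamma$. Then $f$, $\lambda$ and the $g_k$ are meromorphic on $X$.

If $g_k$ is nonconstant on $X$, a general fiber $g_k=z$ consists of $\deg g_k$ distinct points of $\Gamma$ lying on no other component. These are isolated solutions of $N$ admissible equations. Hence $\deg g_k\le\kappa$ for every $k$.

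Suppose that $f$ is nonconstant on $X$, and apply Lemma 1 with $t=f$. By (11), $\omega=-1/\lambda$, so $|\omega(p)|=1$. Also $K\le\kappa\,r(p)$. Since $\omega$ has finitely many poles, there exists $q\in X$ with

$$\lambda(q)=0,\qquad|f(q)-f(p)|\le16\kappa\,r(p).\tag{12}$$

As $\lambda(p)=1$, the function $\lambda$ is nonconstant, which proves (i).

If $f$ is constant and $\lambda$ is not, any zero of $\lambda$ on $X$ satisfies (12). So (12) always has a solution $q$ in case (ii). Along points of $\Gamma$ tending to $q$, we have $w\to0$ and $f\to f(q)$. Hence $f(q)\in V$. $\square$

We can now prove the main result.

**Theorem 2.** *Let $f,G_1,\dots,G_m$ be real polynomials of degree at most $d$, with no $G_i$ identically zero. Then $V$ is nonempty, it has at most $\kappa$ elements, and*
$$\operatorname{dist}(f(x),V)\le16\kappa\,r(x,\mu)\qquad\forall\,(x,\mu)\in\mathbb R^n\times\mathbb R^m.$$

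*Proof.* Let $l\ge1$ be the maximal rank of $w'$ on $\mathbb R^N$. Let $\Omega$ be the open dense set where this rank is attained, $w\ne0$, and all $g_k\ne0$. By continuity, it suffices to prove the estimate on $\Omega$.

*Step 1: $w(p)\in\operatorname{im}w'(p)$ for every $p\in\Omega$.* Put $J=w'(p)$, and let $U$ be the square matrix with rows $g_k'(p)/g_k(p)$. By (11), $f'(p)=-U^Tw(p)$. Differentiating (11) gives

$$f''(p)=-U^TJ-\sum_kw_k(p)(\ln|g_k|)''(p).$$

Thus $U^TJ$ is symmetric, and $U$ maps $\ker J$ into $\ker J^T$.

This map is injective. Indeed, $U\xi=0$ forces the $x$-part of $\xi$ to vanish, and the first $m$ rows of $J\xi=0$ then force its $\mu$-part to vanish. Comparing dimensions, we get $U(\ker J)=\ker J^T$.

Take $\xi\in\ker J\setminus\{0\}$. Choose $l$ components of $w-w(p)$ with independent gradients. Add $N-l-1$ affine functions vanishing at $p$, so that the $N-1$ gradients have common kernel $\mathbb R\xi$. By the constant rank theorem, $w$ is constant on the arc they define. By Lemma 2(i), so is $f$. Therefore

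$$\langle w(p),U\xi\rangle=-\langle f'(p),\xi\rangle=0.$$

It follows that $w(p)\in(\ker J^T)^\perp=\operatorname{im}J$.

*Step 2: the estimate.* Fix $p\in\Omega$ and a complement $E$ of $\ker J$. For $\tilde p\in p+E$ near $p$, Step 1 provides a unique $\xi(\tilde p)\in E$ with $w'(\tilde p)\xi(\tilde p)=w(\tilde p)$. The vector field $\xi$ is smooth and nonzero. Along its integral curve $p(\tau)$ through $p$, we have $w(p(\tau))=e^\tau w(p)$.

Take $N-l$ affine functions defining $p+E$, together with $l-1$ linear forms in $w$ whose common kernel in $\operatorname{im}J$ is $\mathbb Rw(p)$. These $N-1$ admissible polynomials have independent gradients at $p$ and vanish on the integral curve. Lemma 2(ii) now gives $V\ne\emptyset$ and the estimate at $p$.

*Step 3: $V$ is finite.* Let $Y\subset\mathbb C^{1+N}$ be the closure of the image of $(f,w):\mathbb C^N\to\mathbb C^{1+N}$. The image is constructible, so its Euclidean and Zariski closures agree. Thus $Y$ is an irreducible variety and

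$$V\times\{0\}=Y\cap\{w=0\}.\tag{13}$$

Take the closure of the graph of $(f,w)$ in $\mathbb P^N\times\mathbb C^{1+N}$, blow up the ideal $(w_1,\dots,w_N)$, and normalize. The result is a normal variety $Z$, birational to $\mathbb C^N$, on which $(f,w)$ is a regular map onto $Y$. The zero set of $w$ in $Z$ is a finite union of irreducible hypersurfaces, and $f$ maps it onto $V$.

At a general point of one of these hypersurfaces, $Z$ is smooth. There are local coordinates $y_1,\dots,y_N$ in which the hypersurface is $\{y_1=0\}$ and each $g_k$ is an integer power of $y_1$ times a nonvanishing holomorphic function. For $j\ge2$, the functions $g_k^{-1}\partial g_k/\partial y_j$ are then holomorphic. By (11), $\partial f/\partial y_j=0$ on $\{y_1=0\}$. So $f$ is constant on each hypersurface, and $V$ is finite.

*Step 4: $|V|\le\kappa$.* A linear section of $Y$ has at most $\deg Y$ irreducible components [8]. By (13) and Step 3, $|V|\le\deg Y$.

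Let $e=\dim Y$. A system of $e$ general affine equations cuts out $\deg Y$ points of $Y$. Over each of them, the fiber of $(f,w)$ in $\mathbb C^N$ is nonempty and has dimension $N-e$. A further $N-e$ general affine equations on $\mathbb C^N$ cut each such fiber in a nonempty finite set. We obtain $N$ admissible equations with at least $\deg Y$ isolated solutions. Hence $\deg Y\le\kappa$. $\square$

Theorem 2 requires neither $x\in D$ nor $\mu\ge0$. It therefore also covers equality constraints, infeasible iterates and inexact subproblem solutions. Here are its consequences for interior penalty methods. Assertions (ii) and (iii) involve only real quantities.

**Theorem 3.** *For problem (1) with polynomial data of degree at most $d$, the following hold.*

(i) *For every $\sigma>0$, every stationary point $x_\sigma$ of (2) satisfies*
$$\operatorname{dist}(f(x_\sigma),V)\le16\kappa m\sigma.\tag{14}$$
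*For the inverse barrier, the right-hand side is $16\kappa\sigma\sum_i1/|G_i(x_\sigma)|$.*

(ii) *Let $x_\sigma$, $0<\sigma\le\sigma_0$, be stationary points for the logarithmic barrier, with $f(x_\sigma)$ continuous in $\sigma$. Then $f(x_\sigma)$ has a finite limit $\bar f$ as $\sigma\to0+$, and*
$$|f(x_\sigma)-\bar f|\le32\kappa^2m\sigma\qquad\forall\sigma\in(0,\sigma_0].\tag{15}$$
*If the $x_\sigma$ are global solutions of (2), then $\bar f=\inf_{D^0}f$.*

(iii) *Let $\bar x\in D$, and suppose that $f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^\nu$ for $x\in D$ near $\bar x$, with $\gamma,\nu>0$. Then for all $x\in D$ near $\bar x$ and all $\mu\in\mathbb R^m$,*
$$\gamma\|x-\bar x\|^\nu\le16\kappa\Big(\sum_{i=1}^m|\mu_iG_i(x)|+\|x-\bar x\|\,\Big\|\frac{\partial L}{\partial x}(x,\mu)\Big\|\Big).$$
*In particular, log-barrier stationary points near $\bar x$ satisfy $\|x_\sigma-\bar x\|\le(16\kappa m\sigma/\gamma)^{1/\nu}$.*

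*Proof.* For (i), apply Theorem 2 with $\mu=\mu_\sigma$, or with $\mu_i=\sigma/G_i(x_\sigma)^2$ for the inverse barrier.

In (ii), the set $\{f(x_{\sigma'})\mid0<\sigma'\le\sigma\}$ is an interval. By (14), it is covered by $\kappa$ discs of radius $16\kappa m\sigma$, so its length is at most $32\kappa^2m\sigma$. This gives the limit and (15). For global solutions, adding the optimality inequalities for $\sigma$ and $\sigma_0$ gives $B(x_\sigma)\ge B(x_{\sigma_0})$. Hence $f(x_\sigma)\le f(y)+\sigma(B(y)-B(x_{\sigma_0}))$ for each $y\in D^0$, and $\bar f=\inf_{D^0}f$.

For (iii), move the origin to $\bar x$. Then $r(\bar x,0)=0$, so $f(\bar x)\in V$. Since $V$ is finite, $f(\bar x)$ is its element nearest to $f(x)$ when $x$ is near $\bar x$. Now use Theorem 2 and the Cauchy–Schwarz inequality. $\square$

With $\nu=2$, assertion (iii) shows that for polynomial data the estimate $\|x_\sigma-\bar x\|=O(\sigma^{1/2}|\ln\sigma|^{1/2})$ of [11, Theorem 3] needs neither the logarithm nor MFCQ. The next two examples show that the main features of Theorem 2 are unavoidable.

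*Example 2.* Let $m=n$, $f(x)=x_1$, $G_i(x)=x_{i+1}-x_i^d$ for $i<n$, and $G_n(x)=-x_n^d$. On $D^0\cap\{x>0\}$, substitute $x_{i+1}=\theta_ix_i^d$ with $\theta_i\in(0,1)$. For certain constants $c_i>0$,

$$\varphi_\sigma=x_1-\sigma(d+d^2+\dots+d^n)\ln x_1-\sigma\sum_{i<n}\big(\ln(1-\theta_i)+c_i\ln\theta_i\big).$$

So (2) has a local solution with

$$f(x_\sigma)=(d+d^2+\dots+d^n)\,\sigma.$$

For odd $d$, this solution is global and the optimal value of (1) is $0$. Letting $\sigma\to\infty$, we see that the factor $16\kappa m$ in (14) cannot be replaced by anything less than $d^n$, whichever finite set is used in place of $V$. Constant constraints $G_i=-1$ extend the example to $m>n$. In particular, the constant is exponential in $n$ already for quadratic constraints, in contrast to Theorem 1.

*Example 3.* Let $n=m=1$, $f(x)=(x-1)^3+\delta(x-1)$ and $G(x)=-x$, with $\delta>0$. For $\sigma=\delta$, the point $x_\sigma=1$ is a strict local solution of (2), and $f(x_\sigma)=0$. For real pairs, $r(x,\mu)\ge|xf'(x)|\ge\delta|x|$. The only value reached by real sequences with $r\to0$ is therefore $f(0)=-1-\delta$, which stays far from $f(x_\sigma)$ as $\delta\to0$. Estimate (14) holds because $V$ contains $\pm2\mathrm i(\delta/3)^{3/2}$.

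## 4 Iteration Estimates for a Method of Centers

In convex optimization, (4) leads to iteration bounds logarithmic in the accuracy. Theorems 1 and 2 can be used in the same way. In this section $G(x)=Ax-c$ and $D$ is bounded, so that $\operatorname{rank}A=n$. Put $s(x)=-G(x)$ and

$$\|h\|_x^2=B''(x)[h,h]=\sum_{i=1}^m(A_ih/s_i(x))^2.$$

Let $M\ge0$ satisfy

$$|(f''(x+h)-f''(x))[\xi,\xi]|\le M\|h\|_x\|\xi\|_x^2$$

for all $x\in D^0$, $\|h\|_x\le1$ and $\xi\in\mathbb R^n$. Such an $M$ exists because $x+h$ stays in the bounded set $D$. For quadratic $f$ we take $M=0$.

The method below combines Huard's method of centers [10] with the trust-region step of [23, 9]. It does not use $V$.

**Algorithm 1.** Choose $x^0\in D^0$ and $\varepsilon>0$. Set $x=x^0$, $\tau=f(x^0)+m\varepsilon$ and $\rho=\min\{1/32,(\varepsilon/(8M))^{1/2}\}$, with $\rho=1/32$ if $M=0$. At each iteration, put $\sigma=\max\{\varepsilon,(\tau-f(x))/m\}$. Compute a global solution $h$ and the optimal value $\vartheta$ of

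$$\text{minimize }\langle\varphi_\sigma'(x),h\rangle+\tfrac12f''(x)[h,h]\quad\text{subject to }\|h\|_x\le\rho.\tag{16}$$

(a) If $\vartheta\le-\sigma\rho/8$, replace $x$ by $x+h$.

(b) Otherwise, if $\sigma>\varepsilon$, replace $\tau$ by $(\tau+f(x))/2$.

(c) Otherwise, stop and return $y=x+h$.

Write $\Delta_f=f(x^0)-\min_Df$ and $\Delta_B=B(x^0)-\min_{D^0}B$.

**Theorem 4.** *Let $f$ be a polynomial of degree at most $d$, let $G$ be affine, and let $D$ be bounded. Algorithm 1 returns $y\in D^0$ such that, for some $\mu>0$,*
$$\frac{\partial L}{\partial x}(y,\mu)=0,\qquad\mu_is_i(y)\le\tfrac32\varepsilon\ \ \forall i,\qquad f''(y)+\frac{\varepsilon}{2\rho}B''(y)\succeq0.\tag{17}$$
*The number of iterations is*
$$O\Big(\big(1+(M/\varepsilon)^{1/2}\big)\big(\Delta_B+m\kappa^2\ln(2+\Delta_f/\varepsilon)\big)\Big).$$
*If $f$ is quadratic and has $N_0$ distinct basic values, the number of iterations is*
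$$O\big(\Delta_B+m^2N_0\ln(2+\Delta_f/\varepsilon)\big).$$
*The constants implied in both bounds are absolute.*

*Proof.* In general, put $W=V$ and $C=16\kappa$. For quadratic $f$, let $W$ be the set of basic values and $C=1+m/\sqrt2$. Note that $M\rho^2\le\sigma/8$ and $|\langle B'(x),h\rangle|\le\sqrt m\,\rho$ at every iteration.

*Step 1: iterations of types (b) and (c).* By the optimality conditions for (16) (see [17]), there is $\lambda\ge0$ with

$$\varphi_\sigma'(x)+(f''(x)+\lambda B''(x))h=0,\qquad f''(x)+\lambda B''(x)\succeq0,\qquad\lambda(\rho-\|h\|_x)=0.$$

These imply $\vartheta\le-\lambda\rho^2/2$. As the test in (a) fails, $\lambda\rho<\sigma/4$.

Put $y=x+h$. The vector $f'(y)-f'(x)-f''(x)h$ has norm at most $M\rho^2/2\le\sigma/16$ in the norm dual to $\|\cdot\|_x$. It thus equals $\sum_i\xi_iA_i^T/s_i(x)$ for some $\xi$ with $\|\xi\|\le\sigma/16$. Define $\mu$ by

$$\mu_is_i(x)=\sigma+\lambda A_ih/s_i(x)-\xi_i.$$

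Then $\frac{\partial L}{\partial x}(y,\mu)=0$ and $|\mu_is_i(x)-\sigma|\le5\sigma/16$. Since $|s_i(y)/s_i(x)-1|\le1/32$, we have $0<\mu_is_i(y)\le3\sigma/2$. Furthermore,

$$f''(y)\succeq-(\lambda+M\rho)B''(x)\succeq-\frac{3\sigma}{8\rho}B''(x)\succeq-\frac{\sigma}{2\rho}B''(y).$$

In case (c), $\sigma=\varepsilon$, and (17) follows.

In case (b), $\tau-f(x)=m\sigma$. Also

$$|f(y)-f(x)|\le|\vartheta|+\sigma\sqrt m\,\rho+M\rho^3/6\le m\sigma/2.$$

Applying Theorem 1 or 2 to $(y,\mu)$, we obtain

$$\operatorname{dist}(\tau,W)\le\tfrac32m\sigma+\tfrac32Cm\sigma\le3Cm\sigma.\tag{18}$$

*Step 2: the number $N_b$ of iterations of type (b).* Let

$$\chi(t)=\max\{m\varepsilon/2,\ \operatorname{dist}(t,W)/(6C)\}.$$

Such an iteration lowers $\tau$ by $m\sigma/2$, which is at least $\chi(\tau)$ by (18). As $\chi$ is 1-Lipschitz, the interval traversed contributes at least $1/2$ to $\int dt/\chi(t)$. All these intervals lie in $[\min_Df,\ f(x^0)+m\varepsilon]$. We have

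$$\frac1{\chi(t)}\le\sum_{v\in W}\frac1{\max\{m\varepsilon/2,\ |t-\operatorname{Re}v|/(6C)\}},$$

and integration gives

$$N_b\le24\,C\,|W|\,(1+\Lambda),\qquad\Lambda=\ln\big(1+\Delta_f/(m\varepsilon)\big).\tag{19}$$

*Step 3: the number $N_a$ of iterations of type (a).* Let $\psi:\mathbb R\to\mathbb R$ satisfy $\psi'(u)=-1/\max\{\varepsilon,u/m\}$, and consider the potential

$$\Phi=\psi(\tau-f(x))+B(x).$$

It never falls more than $\Delta_B+m\Lambda$ below its initial value. An iteration of type (b) raises it by at most $m\ln2$.

In an iteration of type (a),

$$f(x+h)-f(x)\le\vartheta-\sigma\langle B'(x),h\rangle+M\rho^3/6\le\delta,\qquad\delta=-\sigma\big(\langle B'(x),h\rangle+5\rho/48\big).$$

Here $|\delta|\le\frac98\sqrt m\,\sigma\rho$. Put $u=\tau-f(x)$. Between $u$ and $u-\delta$, the function $\max\{\varepsilon,\cdot/m\}$ is at least $0.96\sigma$, so $\psi'$ is Lipschitz there with constant $1/(m(0.96\sigma)^2)$. Since $\psi$ is decreasing,

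$$\psi(\tau-f(x+h))-\psi(u)\le\psi(u-\delta)-\psi(u)\le\delta/\sigma+\rho^2.$$

Also $B(x+h)-B(x)\le\langle B'(x),h\rangle+\rho^2$. Thus $\Phi$ drops by at least $5\rho/48-2\rho^2\ge\rho/24$. Consequently,

$$N_a\le\frac{24}{\rho}\big(\Delta_B+m\Lambda+mN_b\ln2\big).\tag{20}$$

Both iteration bounds follow from (19) and (20). $\square$

The bounds in [23, 9] for methods of this kind have order $\varepsilon^{-1}$ (up to a logarithm) for quadratic objectives, and $\varepsilon^{-3/2}$ for objectives with Lipschitz Hessian. Algorithm 1 obeys those as well, by (20) and the trivial bound $N_b\le2+2\Delta_f/(m\varepsilon)$. For polynomial objectives, Theorem 4 replaces one factor $\varepsilon^{-1}$ by a logarithm, at the price of a factor that grows with the dimension.

For nonconvex quadratic programs, Tseng [21] proved asymptotic linear convergence of the objective values in affine scaling. The bound above is global, and the data enter it only through $\Delta_B$, $\Delta_f$ and $N_0\le\sum_{k\le n}\binom mk$. A bound polynomial in the input size and in $\ln(1/\varepsilon)$ is not expected for all instances, since computing KKT points of quadratic programs is CLS-complete [6].

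## 5 Concluding Remarks

For polynomial programs, the duality gap estimate of the barrier method remains valid without convexity, for every parameter value and with a constant known in advance, once the error is measured to the generalized critical values. Relative to the convex estimate, the constant grows by a factor $O(m)$ for quadratic programs with a constraint matrix of rank $n$. In general it grows by a factor of order $d^n$ for fixed $n$ and $m$, and this order is sharp when $m\ge n$.

We do not know whether the factor $m$ in (7), the binomial factor in (5), or the square of $\kappa$ in (15) can be reduced. Our results do not address general smooth data, and the iteration bounds are limited to linear constraints.

## References

1. R. Andreani, J.M. Martínez, and B.F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.* 20: 3533–3554, 2010.
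2. S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.
3. J. Bolte, T. Le, E. Moulines, and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.
4. D. D'Acunto and V. Grandjean. On gradient at infinity of semialgebraic functions. *Ann. Polon. Math.* 87: 39–49, 2005.
5. J.A. De Loera, B. Sturmfels, and C. Vinzant. The central curve in linear programming. *Found. Comput. Math.* 12: 509–540, 2012.
6. J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In: *Proc. 56th ACM Symposium on Theory of Computing*, 2024.
7. A.V. Fiacco and G.P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. John Wiley & Sons, New York, 1968.
8. W. Fulton. *Intersection Theory*. Springer-Verlag, Berlin, 1984.
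9. G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Math. Program.* 178: 263–299, 2019.
10. P. Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In: J. Abadie (ed.), *Nonlinear Programming*. North-Holland, Amsterdam, 1967.
11. A.F. Izmailov and M.V. Solodov. A note on error estimates for some interior penalty methods. In: A. Seeger (ed.), *Recent Advances in Optimization*. Springer-Verlag, Berlin, 2006.
12. Z. Jelonek and K. Kurdyka. On asymptotic critical values of a complex polynomial. *J. Reine Angew. Math.* 565: 1–11, 2003.
13. K. Kurdyka, P. Orro, and S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56: 67–92, 2000.
14. J.B. Lasserre. On convex optimization without convex representation. *Optim. Lett.* 5: 549–556, 2011.
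15. V. Mehrmann and F. Poloni. Doubling algorithms with permuted Lagrangian graph bases. *SIAM J. Matrix Anal. Appl.* 33: 780–805, 2012.
16. H.N. Mhaskar and E.B. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1: 71–91, 1985.
17. J.J. Moré and D.C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.* 4: 553–572, 1983.
18. A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.* 24: 101–113, 1987.
19. J. Nie and K. Ranestad. Algebraic degree of polynomial optimization. *SIAM J. Optim.* 20: 485–502, 2009.
20. S. Smale. The fundamental theorem of algebra and complexity theory. *Bull. Amer. Math. Soc.* 4: 1–36, 1981.
21. P. Tseng. Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization. *J. Global Optim.* 30: 285–300, 2004.
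22. S.J. Wright and D. Orban. Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.* 27: 585–613, 2002.
23. Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Math. Program.* 80: 195–211, 1998.
24. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264: 495–515, 1983.
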